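\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{problem*}{Problem}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\St}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\newcommand{\dfix}{d^{\,\mathrm{fix}}}

\title{Nearby stable matrix pairs with dimension-free\\ dissipative Hamiltonian certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

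\begin{abstract}
Stability of a real $n\times n$ matrix pair $(E,A)$ is certified by a dissipative Hamiltonian factorization $A=(J-R)Q$, but the condition number of $Q$ may have to be exponential in $n$. We ask how large it must be in order to solve the nearest stable pair problem up to an additive error $\eps n$ in the squared Frobenius norm, for $E$ and $A$ of spectral norm at most one. If $E$ is kept fixed and $\|E^{-1}\|\le\beta$, then $\exp(\mathrm{poly}(\beta/\eps))$ suffices for every $n$. For a fixed singular $E$, a condition number $2^{n-2}$ can be necessary. If $E$ may be perturbed, $\eps$ is small and $n\ge8/\eps$, the worst-case value is $\exp(\Theta(\eps^{-1}\log\eps^{-1}))$. The first result follows from a structure theorem: every real matrix of spectral norm at most one is within squared Frobenius distance $\eps n$ of a real matrix that has exactly the same eigenvalues and is unitarily similar to a block triangular matrix with only $\mathrm{poly}(1/\eps)$ diagonal blocks, all of them diagonal matrices.
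\end{abstract}

\section{Introduction}

Consider the descriptor system
\begin{equation}\label{dae}
E\dot x=Ax,\qquad E,A\in\R^{n,n}.
\end{equation}
Let $\St$ denote the set of asymptotically stable real pairs, that is, the regular pairs of index at most one whose finite eigenvalues have negative real part. Gillis, Mehrmann and Sharma \cite{GMS} proved that $(E,A)\in\St$ if and only if there is a real \emph{dissipative Hamiltonian (DH)} representation
\begin{equation}\label{dh}
A=(J-R)Q,\quad J^T=-J,\quad R\succ0,\quad Q\text{ invertible},\quad Q^TE=E^TQ\succeq0 .
\end{equation}
They used it to search for the stable pair nearest to a given pair, and they pointed out that the resulting feasible set is unbounded and that the infimum need not be attained.

The quality of the certificate \eqref{dh} is measured by $\cond(Q)=\|Q\|\,\|Q^{-1}\|$. Indeed, $x^TQ^TEx$ does not increase along solutions of \eqref{dae}. For invertible $E$ this bounds the transient growth:
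\[
\|x(t)\|^2\le\cond(E)\cond(Q)\,\|x(0)\|^2,\qquad t\ge0 .
\]

\begin{definition}
For $\kappa\ge1$, let $\St_\kappa\subseteq\St$ consist of the pairs that have a representation \eqref{dh} with $\cond(Q)\le\kappa$. Put
\[
d(E,A)=\inf_{(M,X)\in\St}\bigl\{\|E-M\|_F^2+\|A-X\|_F^2\bigr\},\qquad
\dfix(E,A)=\inf_{(E,X)\in\St}\|A-X\|_F^2 ,
\]
and define $d_\kappa$ and $\dfix_\kappa$ in the same way, with $\St_\kappa$ in place of $\St$.
\end{definition}

The quantity $d$ is the one studied in \cite{GMS}, and $\dfix(I,A)$ is the squared distance from $A$ to the stable matrices \cite{GS,ONV}. For $\|E\|,\|A\|\le1$ the squared Frobenius norms of the data are at most $n$, so we measure errors in units of $n$.

\begin{problem*}
Let $\|E\|,\|A\|\le1$ and $\eps>0$. How large must $\kappa$ be to guarantee $\dfix_\kappa\le\dfix+\eps n$, or $d_\kappa\le d+\eps n$? Can it be chosen independently of $n$?
\end{problem*}

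\begin{example}\label{ex:jordan}
Let $N_n$ be the nilpotent Jordan block of order $n$, and let $(E,A)=(I,N_n-\frac12I)$. From \eqref{dh} one gets $\|(zI-A)^{-1}\|\le\cond(Q)/z$ for $z>0$. The choice $z=\frac14$ shows that $\cond(Q)\ge\frac14(4/3)^n$. Now delete every $L$th superdiagonal entry. This costs at most $n/L$ and leaves a direct sum of stable matrices of order at most $L$, for which $\cond(Q)$ can be bounded in terms of $L$ alone.
\end{example}

This repair depends on the band structure. For a general Schur form, it amounts to shortening all paths in a weighted acyclic graph by deleting edges. There are acyclic graphs in which paths of unbounded length survive the deletion of any sufficiently small fixed fraction of the edges \cite{Schn}.

The numerical methods for these nearness problems optimize over Lyapunov or DH factors \cite{ONV,GS,GMS,AGS} or over Schur bases \cite{NP,NN}; see the survey \cite{NPs}. A diagonal scaling of a Schur form gives a certificate whose condition number is bounded exponentially in $n$. We do not know of a bound independent of $n$ in this literature.

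The closest results come from two other areas. In approximate diagonalization \cite{Dav,BKMS,JSS}, a small random perturbation makes the eigenvector condition number polynomial in $n$. But it can move the eigenvalues by a distance of order one, as it does in Example~\ref{ex:jordan}, and stability is then lost. In finite von Neumann algebras there are invariant subspaces and Schur forms adapted to the Brown measure \cite{HS,DSZ}. However, the Brown measure of a limit of matrices can be far from their eigenvalues: for $N_n$ it is uniform on the unit circle. Limits of nilpotents in such algebras are studied in \cite{Sko}.

We obtain the following answers for real data with $\|E\|,\|A\|\le1$.
\begin{itemize}
\item[i)] If $E$ is fixed and $\|E^{-1}\|\le\beta$, then $\log\kappa=(2\beta/\eps)^{C}$ suffices for all $n$, with an absolute constant $C$ (Theorem~\ref{thm:fix}). For $E=I$, small $\eps$ and $n\ge1/\eps$, the order $\eps^{-1}\log\eps^{-1}$ can be necessary (Theorem~\ref{thm:low1}).
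\item[ii)] If $E$ is fixed and singular, no bound independent of $n$ holds in general (Theorem~\ref{thm:low2}).
\item[iii)] If $E$ may be perturbed, $\eps$ is small and $n\ge8/\eps$, the worst-case order of $\log\kappa$ is exactly $\eps^{-1}\log\eps^{-1}$. With such a $\kappa$, even $d_\kappa\le\eps n$ holds for every pair (Theorems~\ref{thm:free} and~\ref{thm:low3}).
\end{itemize}
In particular, a perturbation of squared Frobenius norm at most $\eps n$ turns any stable matrix of norm at most one into a stable matrix whose transient growth is bounded in terms of $\eps$ alone.

Statement i) rests on our main result, Theorem~\ref{thm:depth}. It says that, after such a perturbation, any real matrix of norm at most one has a Schur form with $\mathrm{poly}(1/\eps)$ levels, and that no eigenvalue has to move. Section~\ref{sec:depth} makes the notion of levels precise and Section~\ref{sec:reduction} proves the theorem. Section~\ref{sec:pairs} derives the upper bounds on $\kappa$, and Section~\ref{sec:examples} contains the examples that give the lower bounds.

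We write $\|\cdot\|$ for the spectral norm, $X^H$ for the conjugate transpose, $\lambda_i(X)$ for the eigenvalues of $X$ with multiplicities, and $t_+=\max(t,0)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. By ``$\eps$ is small'' we mean that $\eps$ is positive and below a suitable absolute constant. Integrals over subsets of $\C$ are taken with respect to area.

\section{Matrices of bounded depth}\label{sec:depth}

This section introduces the structure from which our certificates are built.

\begin{definition}
A square matrix has \emph{depth at most $L$} if it is unitarily similar to a block upper triangular matrix with at most $L$ diagonal blocks, each of which is a diagonal matrix.
\end{definition}

Normal matrices have depth one, and a matrix of order $n$ has depth at most $n$. The depth of a block triangular matrix is at most the sum of the depths of its diagonal blocks. The depth of a direct sum is at most the largest depth of a summand, because the $j$th blocks of all summands can be merged.

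We use the following scaling twice. Let $N$ be strictly block upper triangular with $L$ block rows, let all its blocks have norm at most $\nu$, and let $S=\diag(tI,t^2I,\dots,t^LI)$ with $0<t<1$. Conjugation by $S$ multiplies the $j$th block superdiagonal by $t^j$. Hence
\begin{equation}\label{scaling}
\|S^{-1}NS\|\le\frac{\nu t}{1-t},\qquad \cond(S)\le t^{-L}.
\end{equation}

\begin{lemma}\label{lem:lyap}
Let $X\in\R^{n,n}$ have depth at most $L$ and no eigenvalue with positive real part. Let $\|X\|\le\nu$ and $0<\alpha\le\nu$. Then there is a real $P\succ0$ with $\cond(P)\le(4\nu/\alpha)^{2L}$ and
\[
P(X-\alpha I)+(X-\alpha I)^TP\prec0 .
\]
\end{lemma}

\begin{proof}
Write $X=U(D+N)U^H$ with $U$ unitary, $D$ diagonal and $N$ as above, and take $t=\alpha/(4\nu)$. By \eqref{scaling}, the matrix $D+S^{-1}NS-\alpha I$ has negative definite Hermitian part. Thus $P_0=US^{-2}U^H$ satisfies the Lyapunov inequality. So does $\overline{P_0}$, since $X$ is real. Take $P=(P_0+\overline{P_0})/2$.
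\end{proof}

\section{Reducing the depth without moving the eigenvalues}\label{sec:reduction}

The construction has three stages. We first give up the eigenvalues of $A$ and pass to a nearby matrix $T$ with a controlled eigenvector basis. All that we retain of the old spectrum is an inequality between the two characteristic polynomials. Next we take a Schur form of $T$ with the eigenvalues in random order, and show that its diagonal blocks nearly split into $2\times2$ matrices. Finally we collect these into groups of bounded size and use the inequality to put the original eigenvalues back, one group at a time.

Throughout the section $\eps$ is small, except in Theorem~\ref{thm:depth} and Corollary~\ref{cor:diag}. We put
\[
\ell(w)=\frac1{\pi\eps^2}\int_{|u|\le\eps}\log|w-u| .
\]
This function is Lipschitz with constant $1/\eps$. It satisfies $\ell(w)\ge\log|w|$, with equality for $|w|\ge\eps$, and $|\ell(w)|\le C\log(1/\eps)$ for $|w|\le8$.

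\subsection{A nearby matrix with few distinct eigenvalues}

For a square matrix $M$ and $\delta\ge0$, define
\[
F_\delta(M)=\log\det(M^HM+\delta^2I),\qquad g_\delta(M)=F_\delta(M)-F_0(M).
\]
For invertible $M$ we have $g_\delta(M)=\sum_i\log(1+\delta^2\sigma_i(M^{-1})^2)$. Passing to a submatrix does not increase singular values. Therefore
\begin{equation}\label{mono}
g_\delta(M')\le g_\delta(M)\quad\text{if $M$ is block triangular and $M'$ is a diagonal block of $M$.}
\end{equation}

The regularizing effect of Gaussian noise on determinants goes back to \'Sniady \cite{Sni}. The version that we need, for real noise, is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gauss}
Let $M\in\C^{n,n}$ and $\eta,\delta>0$, and let $G$ have independent real Gaussian entries of mean zero and variance $1/n$. Then
\begin{align}
\Ex\,g_\delta(M+\eta G)&\le4n(\delta/\eta)^{2/3},\label{wegner}\\
\Ex\bigl(F_0(M)-F_0(M+\eta G)\bigr)_+&\le4n(\delta/\eta)^{2/3}+\eta/\delta+(\eta/\delta)^2.\label{detup}
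\end{align}
\end{lemma}

The next lemma concerns a matrix with clustered spectrum. If $g_\delta$ is small on a circle around the cluster, then the matrix essentially has bounded depth.

\begin{lemma}\label{lem:riccati}
Let $\mathbb F\in\{\R,\C\}$, $z_0\in\mathbb F$, $0<s<\frac14$ and $s\le\rho\le2s$. Let all eigenvalues of $B\in\mathbb F^{k,k}$ lie in the disc $|z-z_0|<s$, and let $\gamma$ be the mean of $g_{s^4}(zI-B)$ over the circle $|z-z_0|=\rho$. Then there are $W\in\mathbb F^{k,k'}$ with orthonormal columns and a strictly block upper triangular $N\in\mathbb F^{k',k'}$ with seven, possibly empty, block rows such that
\[
k-k'\le2\gamma,\qquad\|BW-W(z_0I+N)\|\le8\sqrt s .
\]
\end{lemma}

\begin{proof}
Put $Z=(B-z_0I)/\rho$ and $\delta=s^4/\rho$, so that $\delta^2>s^7$. The Riccati equation
\begin{equation}\label{riccati}
P=\delta^2I+Z^HP(I+P)^{-1}Z
\end{equation}
has a solution $P\succeq\delta^2I$ over $\mathbb F$. Indeed, its right-hand side is bounded and monotone in $P\succeq0$, so the iteration started at $P=0$ converges. With $Z_c=(I+P)^{-1}Z$ and $|w|=1$, expanding both sides gives the standard factorization (see, e.g., \cite{LR})
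\[
(wI-Z)^H(wI-Z)+\delta^2I=(wI-Z_c)^H(I+P)(wI-Z_c).
\]
By Jensen's formula, the mean of $\log|\det(wI-Z_c)|$ over $|w|=1$ is nonnegative, and that of $\log|\det(wI-Z)|$ is zero. Since $\gamma$ is the mean of $g_\delta(wI-Z)$, we get $\log\det(I+P)\le\gamma$. Thus at most $2\gamma$ eigenvalues of $P$ exceed one.

For $l=1,\dots,7$, let $\mathcal V_l$ be the spectral subspace of $P$ for $(s^{8-l},s^{7-l}]$, and let $\Pi_l$ be the spectral projector for $(s^{8-l},\infty)$. For a unit vector $x\in\mathcal V_l$, equation \eqref{riccati} yields
\[
\tfrac12s^{8-l}\|\Pi_lZx\|^2\le x^HZ^HP(I+P)^{-1}Zx\le x^HPx\le s^{7-l}.
\]
Hence $\|\Pi_l(B-z_0I)x\|\le\sqrt{8s}$. Let $W$ consist of orthonormal bases of $\mathcal V_1,\dots,\mathcal V_7$. Let $N$ represent the map that equals $(I-\Pi_l)(B-z_0I)$ on $\mathcal V_l$. It sends $\mathcal V_l$ into $\mathcal V_1\oplus\dots\oplus\mathcal V_{l-1}$, and the residual has norm at most $\sqrt7\sqrt{8s}$.
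\end{proof}

Call a real $2\times2$ matrix \emph{paired} if its characteristic polynomial is $(z-\lambda)(z-\bar\lambda)$ for some $\lambda\in\C$, possibly real. The proof of the next result adds noise and then cuts the spectrum into small cells. This strategy is borrowed from Haagerup and Schultz \cite{HS}.

\begin{proposition}\label{prop:tame}
Let $A\in\R^{n,n}$ with $\|A\|\le1$ and $n\ge\eps^{-13}$. There is $T\in\R^{n,n}$ with the following properties.
\begin{enumerate}
\item $\|T\|\le C$, $\|T-A\|_F^2\le C\eps^2n$, and $|\lambda_i(T)|\le3$ for all $i$.
\item For some real $S$ with $\log\cond(S)\le\eps^{-213}$, the matrix $S^{-1}TS$ is a direct sum of paired matrices and of a diagonal matrix of order at most $\eps^{-213}$.
\item For all $|z|\le4$,
\begin{equation}\label{dom}
\sum_i\ell(z-\lambda_i(A))\le\sum_i\ell(z-\lambda_i(T))+C\eps n .
\end{equation}
\end{enumerate}
\end{proposition}

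\begin{proof}
Put $\tau=\eps^4$ and $r=\eps^{106}$, so that $\sqrt r=\eps\tau^{13}$.

\emph{Step 1: noise.} Let $B=A+\eps G$. We use $\Ex\|G\|\le2$, inequality \eqref{wegner} with $\delta=\tau^4$ and $\delta=r^4$, and inequality \eqref{detup} with $\delta=\eps^6$. By Fubini's theorem and Markov's inequality, some realization satisfies $\|B-A\|\le C\eps\le1$ together with
\begin{align}
\int_{|z|\le5}g_{s^4}(zI-B)&\le Cs^2\eps^2n\qquad\text{for }s\in\{\tau,r\},\label{gapB}\\
\int_{|z|\le5}\bigl(F_0(zI-A)-F_0(zI-B)\bigr)_+&\le C\eps^3n .\label{detB}
\end{align}
The sum $\sum_i\ell(z-\lambda_i(A))$ is the mean of $\frac12F_0(uI-A)$ over $|u-z|\le\eps$. So \eqref{detB} gives \eqref{dom} with $B$ in place of $T$.

\emph{Step 2: cells.} Partition the strip $|\im z|\le\tau/2$ into squares of side $\tau$, called real cells. Partition the half plane $\im z>\tau/2$ by a grid into squares of side $r$, called upper cells. At most $Cr^{-2}$ cells contain eigenvalues of $B$. Denote their centers by $z_j$ and their side lengths by $s_j$. After an orthogonal similarity, $B$ is block upper triangular with real diagonal blocks $B_j$, where $B_j$ carries the eigenvalues in the $j$th cell and in its mirror image.

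For a real cell, apply Lemma~\ref{lem:riccati} over $\R$ to $B_j$. For an upper cell, apply it over $\C$ to the restriction of $B_j$ to the invariant subspace belonging to that cell. In both cases take $z_0=z_j$ and $s=s_j$. By \eqref{mono}, the radius can be chosen so that the resulting $\gamma_j$ is at most the mean of $g_{s_j^4}(zI-B)$ over the annulus $s_j\le|z-z_j|\le2s_j$. Annuli of equal size have bounded overlap, so \eqref{gapB} gives
\begin{equation}\label{junk}
\sum_j\gamma_j\le C\eps^2n .
\end{equation}
In the matrix $z_jI+N$ of the lemma, change the $l$th diagonal block to $\zeta_{jl}I$, where $\zeta_{jl}=z_j+ls_j/20$, and call the result $D_j$. In the coordinates of $B_j$ we obtain $W_j$ with orthonormal columns and
\[
B_jW_j=W_jD_j+K_j,\qquad\|K_j\|\le C\sqrt{s_j},\qquad\|D_j\|\le C .
\]

\emph{Step 3: a real correction.} We construct a real $\Delta_j$ with $\|\Delta_j\|\le C\eps$ and $(B_j+\Delta_j)W_j=W_jD_j$. For a real cell take $\Delta_j=-K_jW_j^T$.

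For an upper cell let $h(z)=\prod_{l=1}^7(z-\bar\zeta_{jl})$, so that $h(\overline{D_j})=0$. On the disc $|z-z_j|\le\tau/2$ we have $|h|\ge(\tau/2)^7$. On its boundary $\|(zI-D_j)^{-1}\|\le C\tau^{-7}$, because the Neumann series has at most seven terms. Cauchy's formula gives $\|h(D_j)^{-1}\|\le C\tau^{-13}$. Moreover, both $h(B_j)W_j-W_jh(D_j)$ and $h(B_j)\overline{W_j}$ have norm at most $C\sqrt r$. For $v=W_jx+\overline{W_j}y$ it follows that
\[
C\|v\|\ge\|h(B_j)v\|\ge c\tau^{13}\|x\|-C\sqrt r\,(\|x\|+\|y\|).
\]
By conjugation, the same holds with $x$ and $y$ interchanged. Since $\sqrt r=\eps\tau^{13}$, the matrix $[\re W_j,\ \im W_j]$ has full column rank and smallest singular value at least $c\tau^{13}$. Using its pseudoinverse, we can take
\[
\Delta_j=-[\re K_j,\ \im K_j]\,[\re W_j,\ \im W_j]^{\dagger}.
\]

\emph{Step 4: the matrix $T$.} The columns of $\re W_j$ and $\im W_j$ span an invariant subspace of $B_j+\Delta_j$ of codimension at most $4\gamma_j$. Replace the compression of $B_j+\Delta_j$ to the orthogonal complement of this subspace by $\omega_jI$. Here the $\omega_j\in[\frac52,3]$ are chosen at mutual distance at least $cr^2$. Let $T$ be obtained from $B$ by making these changes in all diagonal blocks.

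Property 1 follows from \eqref{junk}. With at most $C\eps^2n$ exceptions, the eigenvalues of $T$ and $B$ can be matched within distance $C\tau$. Hence replacing $B$ by $T$ changes the right-hand side of \eqref{dom} by at most $Cn\tau/\eps+C\eps^2n\log(1/\eps)$. This proves property~3.

The matrix $T$ is block triangular, and the minimal polynomials of its diagonal blocks have simple roots and are pairwise coprime. So $T$ is diagonalizable. It has at most $Cr^{-2}$ distinct eigenvalues, at mutual distance at least $cr^2$. By Lagrange interpolation, its spectral projectors have norm at most $(Cr^{-2})^{Cr^{-2}}$. Choose an orthonormal basis in each eigenspace, real for real eigenvalues and conjugate for conjugate ones. The resulting eigenvector matrix $V$ satisfies
\[
\log\cond(V)\le Cr^{-2}\log(1/r)\le\eps^{-213}.
\]
Replacing conjugate columns $v,\bar v$ by $\sqrt2\re v,\sqrt2\im v$ gives a real matrix $S$ with the same condition number. Finally, pair the columns that belong to the same real eigenvalue. At most one column per eigenvalue is left over, which gives property~2.
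\end{proof}

\subsection{Schur forms with randomly ordered eigenvalues}

The error in the next lemma depends only on the logarithm of $\cond(S)$. Its proof applies to Gram determinants the telescoping argument known as pinning, or correlation rounding \cite{Mon,RT}.

\begin{lemma}\label{lem:order}
Let $T,S\in\R^{n,n}$ with $S$ invertible. Let $S_1,\dots,S_{bL}\in\R^{n,2}$ be disjoint pairs of columns of $S$, each spanning a $T$-invariant plane. Let $\pi$ be a uniformly random permutation of $\{1,\dots,bL\}$, and let $\mathcal U_t$ be the span of $S_{\pi(1)},\dots,S_{\pi(t)}$. For $k=1,\dots,L$, let $T_k$ be the compression of $T$ to $\mathcal U_{kb}\cap\mathcal U_{(k-1)b}^\perp$. Then, in suitable real orthonormal bases of these spaces,
\[
\Ex\sum_{k=1}^L\bigl\|T_k-Z_{(k-1)b+1}\oplus\dots\oplus Z_{kb}\bigr\|_F^2\le16\,b\,\|T\|^2\log\cond(S),
\]
where $Z_u\in\R^{2,2}$ is similar to the restriction of $T$ to the range of $S_{\pi(u)}$, and $\|Z_u\|\le\|T\|$.
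\end{lemma}

\begin{proof}
Let $\Pi_t$ be the orthogonal projector onto $\mathcal U_t^\perp$. For $u>t$ put
\[
h(u,t)=\log\det\bigl(S_{\pi(u)}^T\Pi_tS_{\pi(u)}\bigr).
\]
This is nonincreasing in $t$ and lies between $4\log\sigma_{\min}(S)$ and $4\log\|S\|$. By symmetry, $f(t)=\Ex\,h(u,t)$ does not depend on $u>t$. So $f$ is nonincreasing, and its total decrease is at most $4\log\cond(S)$.

Fix $k$ and let $t=(k-1)b$. For $t<u\le t+b$, let $W_u$ be an orthonormal basis of the range of $\Pi_tS_{\pi(u)}$, and let $W=[W_{t+1},\dots,W_{t+b}]$. Since $\mathcal U_t$ is invariant, we have $\Pi_tTW=WZ$ with $Z=\bigoplus_uZ_u$ and $Z_u=W_u^TTW_u$. These matrices have the stated properties. Block Gram--Schmidt orthogonalization gives
\[
\log\det(W^TW)=\sum_{u=t+1}^{t+b}\bigl(h(u,u-1)-h(u,t)\bigr),
\]
and therefore $-\Ex\log\det(W^TW)\le b\,(f(t)-f(t+b-1))$.

Let $O$ be the factor with orthonormal columns in the polar decomposition of $W$. The singular values $\sigma_i$ of $W$ satisfy $\sum\sigma_i^2=2b$. Hence
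\[
\|W-O\|_F^2=\sum(\sigma_i-1)^2=2\sum(1-\sigma_i)\le-\log\det(W^TW).
\]
In the basis $O$ we have $T_k-Z=O^T\bigl(\Pi_tT(O-W)-(O-W)Z\bigr)$, so that $\|T_k-Z\|_F\le2\|T\|\,\|W-O\|_F$. Squaring, taking expectations and summing over $k$ completes the proof.
\end{proof}

\subsection{Restoring the eigenvalues}

The partial fraction formula for single-input pole placement (see, e.g., \cite{MX}) assigns any spectrum, but the feedback vector can be exponentially large. Under the hypothesis below, it is exponentially large only in a small fraction of the dimension. We sacrifice that fraction of the coordinates and build from them a chain with exponential gain, through which the feedback is routed.

\begin{proposition}\label{prop:place}
Fix $C_0\ge1$. Let $p\ge\eps^{-4}$ and $Z=Z_1\oplus\dots\oplus Z_p$, where $Z_i$ is paired with eigenvalues $\lambda_i,\bar\lambda_i$, $|\lambda_i|\le3$ and $\|Z_i\|\le C_0$. Let $q$ be a real monic polynomial of degree $2p$ with all zeros in the closed unit disc, and suppose that
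\begin{equation}\label{hyp}
\log|q(z)|\le\sum_{i=1}^p\bigl(\ell(z-\lambda_i)+\ell(z-\bar\lambda_i)\bigr)+C_0\eps p\qquad\text{for }|z|\le4 .
\end{equation}
Then there is a real $X$ with characteristic polynomial $q$, $\|X\|\le C$ and $\|X-Z\|_F^2\le C\eps p$. Here $C$ and the threshold for $\eps$ depend only on $C_0$.
\end{proposition}

\begin{proof}
\emph{Step 1: separating the eigenvalues.} Let $\mu_i=\lambda_i+\eps\xi_i$, with independent $\xi_i$ uniformly distributed in the unit disc, and let $f_i(z)=(z-\mu_i)(z-\bar\mu_i)$. Almost surely the $2p$ roots are distinct. For fixed $|z|\le4$, the variables $\log|f_j(z)|$ are independent, with mean $\ell(z-\lambda_j)+\ell(z-\bar\lambda_j)$ and variance at most $C\log^2(1/\eps)$. Call $i$ good if
\[
|\im\mu_i|\ge\eps^2\quad\text{and}\quad\log|q(\mu_i)|\le\sum_{j\ne i}\log|f_j(\mu_i)|+(C_0+2)\eps p .
\]
The first condition fails with probability at most $C\eps$. For the second, condition on $\mu_i$ and note that the $i$th term of \eqref{hyp} is at most $2\log8\le\eps p$. By Chebyshev's inequality, it fails with probability at most $C\log^2(1/\eps)/(\eps^2p)\le C\eps$.

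Fix a realization with at most $C\eps p$ bad indices. Discard $k$ indices, including all the bad ones, where $\eps p\le k\le C\eps p<p$. Let $\mathcal I$ be the set of the remaining indices and $f=\prod_{i\in\mathcal I}f_i$. Then
\begin{equation}\label{pf}
\frac qf=a+\varphi,\qquad\varphi(z)=\sum_{i\in\mathcal I}\Bigl(\frac{c_i}{z-\mu_i}+\frac{\bar c_i}{z-\bar\mu_i}\Bigr),\qquad c_i=\frac{q(\mu_i)}{f'(\mu_i)},
\end{equation}
where $a$ is a real monic polynomial of degree $2k$. Since $|f_j(\mu_i)|\le64$, we have $|c_i|\le\eps^{-2}64^ke^{(C_0+2)\eps p}$. Also $\eps^{-3}\le k$ and $p\le k^2$, so fixed powers of $p$ and $1/\eps$ are bounded by $C^k$. In particular $\sum|c_i|\le C^k$.

\emph{Step 2: the zeros of $a$ are bounded.} The function $\chi(z)=\log|q(z)/(z^{2k}f(z))|$ is harmonic on $|z|\ge4$, including infinity, and $\chi(\infty)=0$. For $|z|=4$ we have $\ell(z-\lambda_i)\le\log|z-\mu_i|+2\eps$, and likewise for the conjugates. Thus \eqref{hyp} gives $\chi\le C_1k$ on this circle, for a constant $C_1$. Harnack's inequality for $C_1k-\chi$ yields $\chi\ge-2C_1k$ on $|z|\ge8$. In that region, \eqref{pf} implies
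\[
|a(z)|\ge|z|^{2k}e^{-2C_1k}-C^k .
\]
Hence all zeros of $a$ have modulus at most $C$.

\emph{Step 3: realizing $\varphi$.} For $i\in\mathcal I$ write
\[
Z_i=(\re\lambda_i)I+\begin{bmatrix}x&y+w\\y-w&-x\end{bmatrix},\qquad w^2=x^2+y^2+(\im\lambda_i)^2 .
\]
Replace $\lambda_i$ by $\mu_i$ in these formulas, keeping $x$, $y$ and the sign of $w$. This gives a real $Z_i'$ with characteristic polynomial $f_i$ and $\|Z_i'-Z_i\|\le2\eps$. One off-diagonal entry of $Z_i'$ has modulus at least $|\im\mu_i|\ge\eps^2$. For a suitable coordinate vector $u_i$, the components of $\operatorname{adj}(zI-Z_i')u_i$ are this entry and $z$ minus a diagonal entry. Consequently the $i$th term of $\varphi$ equals $v_i^T(zI-Z_i')^{-1}u_i$ for a real $v_i$ with $\|v_i\|\le C\eps^{-2}|c_i|$.

Let $Z'=\bigoplus_{i\in\mathcal I}Z_i'$. Stacking and rescaling these vectors, we obtain real $u,v$ with
\[
\varphi(z)=v^T(zI-Z')^{-1}u,\qquad\|u\|=1,\qquad\|v\|\le\Gamma^{2k-1},
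\]
for a constant $\Gamma\ge1$.

\emph{Step 4: the chain.} Form a block diagonal matrix with a block $[x]$ for each real zero $x$ of $a$, and a block $\bigl[\begin{smallmatrix}x&-y^2/\Gamma\\ \Gamma&x\end{smallmatrix}\bigr]$ for each nonreal pair of zeros $x\pm\mathrm iy$. Then set all subdiagonal entries equal to $\Gamma$. The result $H\in\R^{2k,2k}$ is tridiagonal and block lower triangular. With $e_j$ denoting the coordinate vectors, it satisfies
\[
\|H\|\le C,\qquad\det(zI-H)=a(z),\qquad e_{2k}^T(zI-H)^{-1}e_1=\Gamma^{2k-1}/a(z).
\]
Place the discarded coordinates last and put
\[
X=\begin{bmatrix}Z'&ue_{2k}^T\\-\Gamma^{1-2k}e_1v^T&H\end{bmatrix}.
\]
Taking a Schur complement gives
\[
\det(zI-X)=f\det\bigl(zI-H+\Gamma^{1-2k}\varphi\,e_1e_{2k}^T\bigr)=f\,(a+\varphi)=q .
\]
Both off-diagonal blocks of $X$ have Frobenius norm at most one. Therefore $\|X\|\le C$ and $\|X-Z\|_F^2\le C\eps^2p+Ck\le C\eps p$.
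\end{proof}

\subsection{The depth reduction theorem}

We can now combine the three stages.

\begin{theorem}\label{thm:depth}
There is an absolute constant $C$ with the following property. For all $n$, all $A\in\R^{n,n}$ with $\|A\|\le1$, and all $\eps\in(0,1]$, there is $X\in\R^{n,n}$ of depth at most $C\eps^{-224}$ such that
\[
\det(zI-X)=\det(zI-A),\qquad\|X\|\le C,\qquad\|X-A\|_F^2\le\eps n .
\]
\end{theorem}

\begin{proof}
After rescaling $\eps$, it is enough to treat small $\eps$ and to obtain the error $C\eps n$. If $n\le\eps^{-224}$, take $X=A$. Otherwise, let $T$ and $S$ be given by Proposition~\ref{prop:tame}, and put
\[
p=\lceil\eps^{-8}\rceil,\qquad L=\lceil\eps^{-214}\rceil .
\]
Let $b$ be the largest multiple of $p$ for which $S^{-1}TS$ has at least $bL$ paired summands. Select $bL$ of them, with eigenvalues $\lambda_i,\bar\lambda_i$. The number of remaining dimensions is
\begin{equation}\label{rest}
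n-2bL\le\eps^{-213}+2pL\le C\eps^2n .
\end{equation}

Factor $\det(zI-A)=q_0q_1\cdots q_{bL}$ into real monic polynomials, with $q_1,\dots,q_{bL}$ quadratic. Let $\alpha_i,\alpha_i'$ be the zeros of $q_i$, and define
\[
\psi_i(z)=\ell(z-\alpha_i)+\ell(z-\alpha_i')-\ell(z-\lambda_i)-\ell(z-\bar\lambda_i).
\]
On $|z|\le4$ these functions are bounded in modulus by $C\log(1/\eps)$ and have Lipschitz constant $4/\eps$. By \eqref{dom} and \eqref{rest}, their average over $i$ is at most $C\eps$.

Let $\pi$ be the random permutation of Lemma~\ref{lem:order}. Cut the list $\pi(1),\dots,\pi(bL)$ into consecutive groups of length $p$. Each group $\mathcal G$ is a uniform sample without replacement, so $\sum_{i\in\mathcal G}\psi_i(z)$ has variance at most $Cp\log^2(1/\eps)$. Apply Chebyshev's inequality, with deviation $\eps p$, at the $C\eps^{-4}$ points of an $\eps^2$-net of the disc. Together with the Lipschitz bound, this shows that
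\begin{equation}\label{goodgroup}
\sum_{i\in\mathcal G}\psi_i(z)\le C\eps p\qquad\text{for all }|z|\le4,
\end{equation}
except with probability $C\eps^{-6}p^{-1}\log^2(1/\eps)\le C\eps$. Furthermore, the expected error in Lemma~\ref{lem:order} is at most $C(n/L)\eps^{-213}\le C\eps n$. By Markov's inequality we can fix $\pi$ so that this error is at most $C\eps n$, and so that the groups violating \eqref{goodgroup} contain at most $C\eps n$ indices in total.

For a group $\mathcal G$, let $Z_{\mathcal G}$ be the direct sum of the corresponding $p$ matrices from Lemma~\ref{lem:order}, and let $q_{\mathcal G}=\prod_{i\in\mathcal G}q_i$. Since $\log|w|\le\ell(w)$, inequality \eqref{goodgroup} implies \eqref{hyp}. In that case Proposition~\ref{prop:place} gives $X_{\mathcal G}$ with characteristic polynomial $q_{\mathcal G}$ and $\|X_{\mathcal G}-Z_{\mathcal G}\|_F^2\le C\eps p$. For the other groups, let $X_{\mathcal G}$ be a real normal matrix with characteristic polynomial $q_{\mathcal G}$. This costs at most $Cp$ per group.

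In the orthonormal basis adapted to $\pi$, the matrix $T$ is block upper triangular. Its diagonal blocks are $T_1,\dots,T_L$ and a last block of order $n-2bL$. Replace each $T_k$ by the direct sum of the matrices $X_{\mathcal G}$ of its groups. Replace the last block by a real normal matrix with characteristic polynomial $q_0$. The resulting matrix $X$ has the characteristic polynomial of $A$, and it satisfies $\|X\|\le C$ and $\|X-T\|_F^2\le C\eps n$. Each of its first $L$ diagonal blocks is a direct sum of matrices of order $2p$. So its depth is at most $2pL+1\le C\eps^{-222}$.
\end{proof}

\begin{corollary}\label{cor:diag}
Let $A\in\R^{n,n}$, $\|A\|\le1$ and $\eps\in(0,1]$.
\begin{enumerate}
\item If $A$ is nilpotent, there is a real $X$ with $\|X-A\|_F^2\le\eps n$ and $X^L=0$ for some $L\le C\eps^{-224}$.
\item There are complex matrices $V$ and $D=\diag(d_1,\dots,d_n)$ with $\|A-VDV^{-1}\|_F^2\le4\eps n$, $\log\cond(V)\le C\eps^{-227}$, and $|d_i-\lambda_i(A)|\le\eps$ for all $i$.
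\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion is immediate. For the second, take the triangular form of the matrix $X$ of Theorem~\ref{thm:depth}, with $L$ diagonal blocks. Round the diagonal entries of the $j$th block to the lattice $\eps(\mathbb Z+\mathrm i\mathbb Z+j/L)$. The result is diagonalizable, with at most $CL\eps^{-2}$ distinct eigenvalues at mutual distance at least $\eps/L$. Now use Lagrange interpolation as in Proposition~\ref{prop:tame}.
\end{proof}

\begin{remark}\label{rem:sharp}
We have not tried to optimize the exponent $224$. It cannot be lowered below one: if $X^L=0$, then the kernel of $X$ has dimension at least $n/L$, and hence $\|X-N_n\|_F^2\ge n/L-1$. The same count gives $\|X-N_n\|\ge1$ for $L<n$. Thus Theorem~\ref{thm:depth} has no analogue in the spectral norm.
\end{remark}

\section{The nearest stable pair problem with bounded certificates}\label{sec:pairs}

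We now return to matrix pairs. If $U$ and $V$ are orthogonal and $Q$ certifies $(E,A)$, then $UQV$ certifies $(UEV,UAV)$; see \cite{GMS}. So all four distances are invariant under orthogonal equivalence. Note also that an invertible $Q$ certifies $(M,X)$ as soon as
\begin{equation}\label{cert}
Q^TM=M^TQ\succeq0\qquad\text{and}\qquad Q^TX+X^TQ\prec0 .
\end{equation}
Indeed, one takes for $J$ and $-R$ the skew-symmetric and symmetric parts of $XQ^{-1}$.

\subsection{Perturbing only $A$}

Theorem~\ref{thm:depth} requires a bound on the spectral norm, which a nearly optimal stable approximation does not come with. The next lemma supplies one. It is an instance of the interpolation property of triangular matrices in \cite{Pis}. We use Macaev's theorem \cite[Chapter~III]{GK} in the following form: for any block partition, the strictly block upper triangular part $N$ of $A$ satisfies $\tr\bigl((N^TN)^2\bigr)\le C\tr\bigl((A^TA)^2\bigr)$, with an absolute constant $C$.

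\begin{lemma}\label{lem:trunc}
Let $N$ be the strictly block upper triangular part of $A\in\R^{n,n}$, where $\|A\|\le1$, and let $\nu>0$. There is a real strictly block upper triangular $Y$ with $\|Y\|\le\nu$ and $\|N-Y\|_F\le C\sqrt n/\nu$.
\end{lemma}

\begin{proof}
Take the Cholesky factorization $U^TU=I+\nu^{-2}(N^TN-\nu^2I)_+$, with $U$ upper triangular, and put $Y=NU^{-1}$. Since $\nu^2U^TU\succeq N^TN$, we have $\|Y\|\le\nu$. Since $U^TU\succeq I$, the diagonal entries of $U$ are at least one. Hence $\|U-I\|_F^2\le\tr(U^TU)-n$. From $N-Y=Y(U-I)$ we get
\[
\|N-Y\|_F^2\le\tr(N^TN-\nu^2I)_+\le\nu^{-2}\tr\bigl((N^TN)^2\bigr)\le Cn/\nu^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:fix}
There is an absolute constant $C$ with the following property. Let $E,A\in\R^{n,n}$ with $\|E\|,\|A\|\le1$, let $E$ be invertible with $\|E^{-1}\|\le\beta$, and let $\eps\in(0,1]$. If $\log\kappa\ge(2\beta/\eps)^C$, then
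\[
\dfix(E,A)\le\dfix_\kappa(E,A)\le\dfix(E,A)+\eps n .
\]
\end{theorem}

\begin{proof}
Only the second inequality needs proof. Write $\Delta^2=\dfix(E,A)$ with $\Delta\ge0$. The stable pairs $(E,-tE)$ with $t\downarrow0$ show that $\Delta\le\sqrt n$. Let $0<\theta\le1$, and choose $(E,X_0)\in\St$ with $\|A-X_0\|_F\le\Delta+\theta\sqrt n$. By the generalized real Schur form, we may assume that $E$ and $X_0$ are block upper triangular with diagonal blocks of order at most two.

Replace the part of $X_0$ above the block diagonal by that of $A$. Replace a diagonal block of $X_0$ by zero whenever zero is closer to the corresponding block of $A$ in the Frobenius norm. Neither change increases $\|A-X_0\|_F$, and all diagonal blocks now have norm at most $3$. Then apply Lemma~\ref{lem:trunc} with $\nu=1/\theta$. We obtain $X_1$ such that $E^{-1}X_1$ has no eigenvalue with positive real part and
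\[
\|X_1\|\le4/\theta,\qquad\|A-X_1\|_F\le\Delta+C\theta\sqrt n .
\]

Apply Theorem~\ref{thm:depth} to $\frac{\theta}{4\beta}E^{-1}X_1$ with tolerance $(\theta^2/(4\beta))^2$, and scale back. This gives a real $Z$ with the eigenvalues of $E^{-1}X_1$, of depth $L\le C(\beta/\theta^2)^{448}$, such that
\[
\|Z\|\le C\beta/\theta,\qquad\|Z-E^{-1}X_1\|_F\le\theta\sqrt n .
\]
Let $P$ be given by Lemma~\ref{lem:lyap} for $Z$ with $\alpha=\theta$, and put
\[
X=E(Z-\theta I),\qquad Q=E^{-T}P .
\]
Then $Q^TE=P$ and $Q^TX=P(Z-\theta I)$, so \eqref{cert} holds for $(E,X)$. Moreover,
\[
\|A-X\|_F^2\le(\Delta+C\theta\sqrt n)^2\le\Delta^2+C\theta n,\qquad\cond(Q)\le\beta\,(C\beta/\theta^2)^{2L}.
\]
The choice $\theta=c\eps$ completes the proof.
\end{proof}

\subsection{Perturbing both $E$ and $A$}

When $E$ may change as well, a much simpler construction is available. It does not start from a nearby stable pair.

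\begin{theorem}\label{thm:free}
There is an absolute constant $C$ with the following property. Let $E,A\in\R^{n,n}$ with $\|E\|,\|A\|\le1$, let $0<\eps\le\frac12$, and let $n\ge8/\eps$. If $\log\kappa\ge C\eps^{-1}\log(1/\eps)$, then $d_\kappa(E,A)\le\eps n$.
\end{theorem}

\begin{proof}
Bring $(E,A)$ to generalized real Schur form, so that both matrices are upper Hessenberg. Let $k=\lfloor\eps n/8\rfloor\ge1$. Set the first $k+1$ rows of both matrices to zero, at a cost of at most $2(k+1)\le\eps n/2$. Then move these rows to the bottom, which is an orthogonal equivalence.

In the resulting pair $(N_E,N_A)$, row $i$ vanishes in all columns $j<i+k$. So both matrices are strictly block upper triangular with $L=\lceil n/k\rceil\le C/\eps$ block rows, and both have norm at most one. With $\alpha=\sqrt\eps/8$, put
\[
M=\alpha I+N_E,\qquad X=-\alpha I+N_A .
\]
The total cost is at most $(\sqrt{\eps n/2}+\alpha\sqrt{2n})^2\le\eps n$.

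By \eqref{scaling} with $t=\alpha/5$, we have $S^{-1}MS=\alpha(I+K_1)$ and $S^{-1}XS=-\alpha(I+K_2)$, where $\|K_1\|,\|K_2\|\le\frac14$. For $Q=S^{-1}(I+K_1)^{-T}S^{-1}$ this gives
\[
Q^TM=\alpha S^{-2},\qquad Q^TX=-\alpha S^{-1}(I+K_1)^{-1}(I+K_2)S^{-1}.
\]
Since $\|(I+K_1)^{-1}(I+K_2)-I\|\le\frac23$, condition \eqref{cert} holds. Finally, $\cond(Q)\le2(5/\alpha)^{2L}$.
\end{proof}

\section{Examples that need large condition numbers}\label{sec:examples}

The three lower bounds in this section all compare a determinant with singular values. We use the inequalities
\[
|\det Y|\le(\|Y\|_F/\sqrt n)^n,\qquad\sum_i(\sigma_i(Y)-\sigma_i(Y'))^2\le\|Y-Y'\|_F^2,
\]
and the following observation.

\begin{lemma}\label{lem:margin}
Let $(M,X)\in\St_\kappa$ and $\alpha>0$. There is a real $X'$ with $\|X'-X\|\le\alpha$ and $\sigma_{\min}(zM-X')\ge\alpha/\kappa$ for all $z$ with $\re z\ge0$.
\end{lemma}

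\begin{proof}
Normalize the certificate so that $\|Q\|=1$, and put $X'=X-(\alpha/\kappa)Q^{-T}$. For $\re z\ge0$, the Hermitian part of $Q^T(zM-X')$ is at least $(\alpha/\kappa)I$.
\end{proof}

\subsection{Case 1: $E=I_n$ is fixed}

\begin{theorem}\label{thm:low1}
We have $\dfix(I,N_n)=0$. If $\eps$ is small, $n\ge1/\eps$ and $\dfix_\kappa(I,N_n)<\eps n$, then $\log\kappa\ge c\,\eps^{-1}\log(1/\eps)$.
\end{theorem}

\begin{proof}
The first claim holds because $N_n-tI$ is stable for $t>0$. Let $(I,X)\in\St_\kappa$ with $\|X-N_n\|_F^2\le\eps n$, and let $\lambda_i$ be the eigenvalues of $X$. Then $\|X\|_F\le2\sqrt n$ and
\[
\sum|\re\lambda_i|=|\tr X|\le\sqrt\eps\,n,\qquad|\tr X^2|=\bigl|\tr\bigl((X-N_n)(X+N_n)\bigr)\bigr|\le3\sqrt\eps\,n .
\]
In a Schur basis of $X$ we see that $|\lambda_i|\le1+b_i$, where $\sum b_i^2\le\eps n$. Hence $\sum(\re\lambda_i)^2\le\sum|\re\lambda_i|(1+b_i)\le3\sqrt\eps\,n$, and
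\[
\sum|\lambda_i|^2=2\sum(\re\lambda_i)^2-\tr X^2\le9\sqrt\eps\,n .
\]
For $z=\eps^{1/4}$ it follows that $|\det(zI-X)|\le(4z)^n$.

On the other hand, the Hermitian part of $Q(zI-X)$ is at least $zQ$, so $\sigma_{\min}(zI-X)\ge z/\kappa$. The matrix $zI-N_n$ has $n-1$ singular values that are at least $1-z\ge\frac34$. Thus at most $1+16\eps n\le17\eps n$ singular values of $zI-X$ are below $\frac12$. We conclude that $2^{-n}(z/\kappa)^{17\eps n}\le(4z)^n$. This means $17\eps\log(\kappa/z)\ge\log(1/(8z))$, which implies the assertion.
\end{proof}

\subsection{Case 2: $E$ is fixed and singular}

The invertibility of $E$ cannot be dropped from Theorem~\ref{thm:fix}, even if there is only one algebraic constraint.

\begin{theorem}\label{thm:low2}
Let $n\ge2$ and $E=\diag(I_{n-1},0)$. Then $\dfix(E,E)=0$, whereas $\dfix_\kappa(E,E)\ge n/16$ for $1\le\kappa<2^{n-2}$.
\end{theorem}

\begin{proof}
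For $t>0$ and $a\in\R^n$, let $X=E+tN_n+e_na^T$. With $w=(z-1)/t$, the first $n-1$ rows of $zE-X$ annihilate $(1,w,\dots,w^{n-1})^T$, and
\[
\det(zE-X)=-t^{n-1}\sum_{i=1}^na_iw^{i-1}.
\]
We can choose $a$, of arbitrarily small norm, so that this is a nonzero multiple of $(z+1)^{n-1}$. Its degree equals the rank of $E$, so $(E,X)\in\St$. Letting $t$ and $a$ tend to zero proves the first claim.

Now let $(E,X)\in\St_\kappa$ with $\|X-E\|_F^2\le n/16$, and take $X'$ from Lemma~\ref{lem:margin} with $\alpha=\frac14$. For $x_z=e_n+z^{-1}EX'e_n$ we have $x_z\to e_n$ and $(zE-X')x_z\to-X'_{nn}e_n$ as $z\to+\infty$. Hence $|X'_{nn}|\ge1/(4\kappa)$. The polynomial $\det(zE-X')$ has leading coefficient $-X'_{nn}$, and all its zeros lie in the left half plane. Evaluating it at $z=1$ gives
\[
\frac1{4\kappa}\le|\det(E-X')|\le\bigl(\|E-X'\|_F/\sqrt n\bigr)^n\le2^{-n}.\qedhere
\]
\end{proof}

\subsection{Case 3: both matrices are perturbed}

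\begin{theorem}\label{thm:low3}
Let $n\ge2$. Then $d(I,I)\le2$. If $\eps$ is small and $d_\kappa(I,I)<\eps n$, then $\log\kappa\ge c\,\eps^{-1}\log(1/\eps)$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:low2}. Let $(M,X)\in\St_\kappa$ satisfy $\|M-I\|_F^2+\|X-I\|_F^2\le\eps n$, and take $X'$ from Lemma~\ref{lem:margin} with $\alpha=\sqrt\eps$. Then
\[
\|M-X'\|_F\le3\sqrt{\eps n},\qquad\|2M-X'-I\|_F\le4\sqrt{\eps n}.
\]
So at most $64\eps n$ singular values of $2M-X'$ are below $\frac12$, and all of them are at least $\sqrt\eps/\kappa$. Every zero $\lambda$ of $\det(zM-X')$ has negative real part and therefore satisfies $|2-\lambda|\le2|1-\lambda|$. Thus
\[
2^{-n}(\sqrt\eps/\kappa)^{64\eps n}\le|\det(2M-X')|\le2^n|\det(M-X')|\le(6\sqrt\eps)^n .
\]
This gives $64\eps\log(\kappa/\sqrt\eps)\ge\log(1/(12\sqrt\eps))$, and the assertion follows.
\end{proof}

For $n\ge8/\eps$, the inequality $d_\kappa(I,I)\le d(I,I)+\eps n$ implies $d_\kappa(I,I)<2\eps n$. So the order of $\log\kappa$ in Theorem~\ref{thm:free} is also optimal for the problem posed in the introduction.

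\section*{Conclusion}

For data of spectral norm at most one, the DH formulation of the nearest stable pair problem can be restricted to certificates whose condition number does not depend on $n$, at an additive cost of $\eps n$. This holds when $E$ is fixed with a bounded inverse, and also when $E$ is perturbed and $n\ge8/\eps$. It can fail when $E$ is fixed and singular. The depth reduction theorem behind the first case preserves the whole spectrum, so it applies equally to discrete-time stability and to other eigenvalue regions.

For fixed $E$, our upper and lower bounds on $\log\kappa$ are both polynomial in $1/\eps$, but the exponents do not match. We do not know whether depth $O(1/\eps)$ is always achievable in Theorem~\ref{thm:depth}. Our results bound the size of the certificates that need to be searched. They do not give an efficient method for finding the best one.

\appendix

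\section{Determinants under real Gaussian perturbations}\label{app}

We prove Lemma~\ref{lem:gauss}. Let $Y=M+\eta G$, which is almost surely invertible.

\paragraph{Proof of \eqref{wegner}.}
Put $\Theta=\delta^2\tr(Y^HY+\delta^2I)^{-1}$. Let $y_j$ be the $j$th column of $Y$, let $Y_j$ consist of the other columns, and let $H_j=\delta^2(Y_jY_j^H+\delta^2I)^{-1}$. The Schur complement formula and the inequality $Y_jY_j^H\preceq YY^H$ give
\[
\Theta=\sum_{j=1}^n\frac{\delta^2}{\delta^2+y_j^HH_jy_j},\qquad\Theta\le\tr H_j .
\]

Condition on $Y_j$, and write $y_j=m_j+x$, where $x$ is a centered real Gaussian vector with covariance $(\eta^2/n)I$. As a function of $x\in\R^n$, the quantity $y_j^HH_jy_j$ is a nonnegative quadratic polynomial. It therefore equals $(x-x_0)^T(\re H_j)(x-x_0)+c_0$ for some real $x_0$ and some $c_0\ge0$, where $\re H_j\succeq0$ is the entrywise real part. For $s>0$, Gaussian integration gives
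\[
\Ex_x\,e^{-s\,y_j^HH_jy_j}\le\det\Bigl(I+\frac{2s\eta^2}n\re H_j\Bigr)^{-1/2}\le\Bigl(\frac{2s\eta^2}n\tr H_j\Bigr)^{-1/2}.
\]
Since $\delta^2/(\delta^2+w)=\int_0^\infty e^{-u}e^{-uw/\delta^2}\,du$, we obtain
\[
\Ex_x\frac{\delta^2}{\delta^2+y_j^HH_jy_j}\le\sqrt{\frac\pi2}\;\frac\delta\eta\,\sqrt{\frac n{\tr H_j}}\,.
\]
Consequently
\[
\Ex\,\Theta^{3/2}\le\sum_j\Ex\,\frac{\delta^2\sqrt{\tr H_j}}{\delta^2+y_j^HH_jy_j}\le\sqrt{\frac\pi2}\;n^{3/2}\,\frac\delta\eta ,
\]
and so $\Ex\,\Theta\le(\pi/2)^{1/3}n(\delta/\eta)^{2/3}$. Finally, $\partial_\delta F_\delta(Y)=2\Theta/\delta$. Integrating from $0$ to $\delta$ proves \eqref{wegner}, because $3(\pi/2)^{1/3}<4$.

\paragraph{Proof of \eqref{detup}.}
Let $K=(Y^HY+\delta^2I)^{-1}$, so that $\|KY^H\|\le1/(2\delta)$. The first two derivatives of $F_\delta$ at $Y$ in a real direction $Z$ are
\[
2\re\tr(KY^HZ)\qquad\text{and}\qquad2\tr\bigl(KZ^T(I-YKY^H)Z\bigr)-2\re\tr\bigl((KY^HZ)^2\bigr).
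\]
The first term of the second derivative is nonnegative. For $Z=e_ie_j^T$, the last trace equals $((KY^H)_{ji})^2$. Thus, as a function of the real parts of the entries, $F_\delta$ has a gradient of norm at most $\sqrt n/\delta$ and a Laplacian that is at least $-n/(2\delta^2)$. The heat equation and the Gaussian Poincar\'e inequality now give
\[
\Ex F_\delta(Y)\ge F_\delta(M)-\frac{\eta^2}{4\delta^2},\qquad\operatorname{Var}F_\delta(Y)\le\frac{\eta^2}{\delta^2}.
\]
Hence $\Ex(F_\delta(M)-F_\delta(Y))_+\le\eta/\delta+(\eta/\delta)^2$. Since
\[
F_0(M)-F_0(Y)\le F_\delta(M)-F_\delta(Y)+g_\delta(Y),
\]
inequality \eqref{detup} follows from \eqref{wegner}. \qed

\end{document}
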